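# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE $\mathbb L_q$-DISTANCE TO THE CONCAVE MAJORANT IN MONOTONE REGRESSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Consider a regression model with equispaced design and i.i.d. centered errors, in which the regression function is decreasing, with first derivative bounded away from zero and bounded second derivative. Durot and Tocquet proved that the $\mathbb L_q$-distance between the empirical process and its least concave majorant is asymptotically Gaussian if the errors have a moment of order $p>6$ and $q>1/2+3/(2(p-3))$. We give a short proof. After the usual strong approximation, it rests on the fact that adding a concave function to a path can only bring the path closer to its concave majorant. This yields both localization and comparison with Brownian motion with parabolic drift. One further paragraph extends the theorem to all $q>0$ under a sixth moment.

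*MSC:* 62E20; 62G20

*Keywords:* Isotonic regression; Least concave majorant; Brownian motion with parabolic drift; Monotone coupling; Central limit theorem

## 1. Introduction

Let the data $y_1,\dots,y_n$ satisfy

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $f$ is decreasing on $[0,1]$ and the errors are i.i.d., centered, with variance $\sigma^2>0$. Write

$$F_n(t)=\frac1n\sum_{i\le nt}y_i,\qquad t\in[0,1], \tag{1.2}$$

and let $\widehat F_n$ be the least concave majorant of $F_n$. The main result of Durot and Tocquet [4, Theorem 5.2] is a central limit theorem for $\int_0^1|\widehat F_n-F_n|^q$. It assumes that $f''$ is bounded, that $\inf|f'|>0$, that $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>6$, and that $q>1/2+3/(2(p-3))$. The purpose of this paper is to give a short proof of this result, stated below as Theorem 4.1. In Theorem 4.2 we show that, for the same functions $f$, a sixth moment suffices for every $q>0$.

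The distance to the concave majorant was first studied for empirical distribution functions. Kiefer and Wolfowitz [5] bounded its supremum, Wang [11] found its pointwise limit law, and Kulikov and Lopuhaä [7] proved the counterpart of the Durot–Tocquet theorem. For a range of exponents $q\ge1$, Lopuhaä and Musta [8] treated a general model that includes both regression and density estimation. The proofs in [4,7,8] follow a common plan. The empirical process is replaced by a Brownian motion with a drift depending on $n$. The majorant of that process is localized, either by estimating slopes of chords ([4, Lemmas 4.2 and 5.1], see also [3]) or through tail bounds for the inverse process [8]. The drift is then expanded and the remainder is followed through the $q$th power. An argument with large and small blocks concludes.

We keep the first step, for which we quote the theorem of Komlós, Major and Tusnády [6]. Most of the remaining work is replaced by monotonicity: the gap between a function and its majorant decreases when the interval shrinks or a concave function is added. This has two consequences. First, all the Brownian gaps in the proof lie below a single stationary gap, so they vanish wherever it does. To localize all of them at once, it is enough to locate the maximum of one Brownian motion with parabolic drift. Second, each gap is locally squeezed between two parabolic gaps. As these are ordered, their $\mathbb L_1$-distance is the difference of their means, which scaling gives explicitly. Normality then follows by computing the majorant separately on adjacent intervals, which produces independent terms. We need no inverse process, mixing coefficients or small blocks.

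The monotonicity is itself well known. It is the reason why constant functions are least favourable in tests of monotonicity, see Durot [2] and Akakpo, Balabdaoui and Durot [1]. Localization of concave majorants goes back to Prakasa Rao [9]. Lemma 2.1(i), the stationarity in Lemma 3.1 and the passage from localization to a covariance bound in Lemma 3.2 are as in [4], and the limiting variance is identified much as in [7,8]. All of these are proved here. Our contribution is the use of monotonicity in Lemmas 3.2 and 3.3, which we have not seen elsewhere, and the resulting proof.

Section 2 contains two deterministic lemmas. Section 3 compares general concave drifts with parabolic ones. The theorems are stated and proved in Section 4.

## 2. Some properties of the gap

For a function $h$ bounded above on an interval $I$, let $D_Ih\ge0$ be the least concave majorant of $h|_I$ minus $h$. We call it the gap of $h$ on $I$. The majorant is the upper envelope of the chords of $h$ [10, Corollary 17.1.5], that is,

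$$D_Ih(t)=\sup\{\lambda h(u)+(1-\lambda)h(v)-h(t)\}, \tag{2.3}$$

the supremum being over all $u,v\in I$ and $\lambda\in[0,1]$ with $\lambda u+(1-\lambda)v=t$. In particular, the gap is unchanged when an affine function is added to $h$. It also commutes with multiplication by positive constants and with affine changes of time.

**LEMMA 2.1.** – *Let $h$ and $\tilde h$ be bounded above on $I$.*

*(i) We have $\sup_I|D_Ih-D_I\tilde h|\le2\sup_I|h-\tilde h|$.*

*(ii) If $\tilde h-h$ is concave on an interval $J\subset I$, then $D_J\tilde h\le D_Ih$ on $J$.*

*Proof.* – Replacing $h$ by $\tilde h$ changes each term in (2.3) by at most $2\sup_I|h-\tilde h|$. Adding a concave function cannot increase any term, and shrinking the interval removes terms. $\square$

An interval can be cut at a zero of the gap without changing the gap.

**LEMMA 2.2.** – *Assume $D_Ih(z)=0$, and let $J$ be either $I\cap[z,\infty[$ or $I\,\cap\,]-\infty,z]$. Then $D_Jh=D_Ih$ on $J$.*

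*Proof.* – Let $H_I$ and $H_J$ be the two majorants. Then $H_J\le H_I$ on $J$, with equality at $z$. Let $H$ equal $H_J$ on $J$ and $H_I$ elsewhere. This function is concave on each side of $z$. It lies below the concave function $H_I$ and touches it at $z$, so its left slope at $z$ is at least its right slope. Thus $H$ is a concave majorant of $h$ on $I$, whence $H=H_I$. $\square$

## 3. Comparison with the canonical process

Let $W$ be a standard two-sided Brownian motion and fix $q>0$. For $a>0$, put

$$X_a(s)=W(s)-as^2,\qquad \xi_a(t)=\big(D_{\mathbb R}X_a(t)\big)^q .$$

The canonical process of [4] is $D_{\mathbb R}X_1$, and the constants in the limit theorem are

$$m_q=\mathbb E\,\xi_1(0),\qquad k_q=\int_0^\infty\operatorname{cov}\big(\xi_1(0),\xi_1(s)\big)\,ds. \tag{3.4}$$

**LEMMA 3.1.** – *The process $D_{\mathbb R}X_a$ is stationary, has finite moments of all orders, and is distributed as $t\mapsto a^{-1/3}(D_{\mathbb R}X_1)(a^{2/3}t)$. The probability that it has no zero in a given closed interval of length $r$ is at most $2e^{2/a}e^{-r}$.*

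*Proof.* – The process $s\mapsto X_a(t+s)$ differs by an affine function from $W(t+s)-W(t)-as^2$. The latter process is distributed as $X_a$, and so is $a^{-1/3}X_1(a^{2/3}s)$. This gives stationarity and scaling.

Let $M=\sup_s\{W(s)-|s|\}$. The maximal inequality for the martingale $e^{2W(s)-2s}$, $s\geq 0$, gives $\mathbb P(M>x)\le2e^{-2x}$ for all $x$. Since $2|s|-as^2\le1/a$,

$$X_a(s)\le M+1/a-|s|.$$

Hence $D_{\mathbb R}X_a(0)\le M+1/a$, and all moments are finite. As $X_a(0)=0$, the same bound shows that $X_a$ attains its maximum at a point $\tau$ with $|\tau|\le M+1/a$. The gap vanishes at $\tau$. So the probability of no zero in $[-r/2,r/2]$ is at most $\mathbb P(M>r/2-1/a)$, and stationarity completes the proof. $\square$

Now fix $\alpha>0$. By a *gap variable at $t$* we mean a random variable

$$U=\big(D_I(W+g)(t)\big)^q,$$

where $I$ is a closed interval containing $t$, the drift $g$ is twice differentiable on $I$ with $g''\le-2\alpha$, and neither is random. For instance, $\xi_a(t)$ is a gap variable if $a\ge\alpha$. For $r\ge0$, let $U^{[r]}$ be the gap variable obtained by replacing $I$ with $I\cap[t-r,t+r]$. It is a function of the increments of $W$ on $[t-r,t+r]$, and $0\le U^{[r]}\le U$. In this section, $C$ denotes constants depending only on $q$ and $\alpha$.

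**LEMMA 3.2.** – *If $U$ and $V$ are gap variables at $t$ and $s$ respectively, then for all $r\ge0$,*

$$\|U\|_4\le C,\qquad \|U-U^{[r]}\|_2\le Ce^{-r/4},\qquad|\operatorname{cov}(U,V)|\le Ce^{-|t-s|/8}.$$

*Proof.* – Since $W+g-X_\alpha$ is concave on $I$, Lemma 2.1(ii) gives

$$0\le D_J(W+g)\le D_{\mathbb R}X_\alpha\quad\text{on every interval }J\subset I. \tag{3.5}$$

In particular $U\le\xi_\alpha(t)$, which proves the first bound.

Suppose that $D_{\mathbb R}X_\alpha$ has zeros $u\in[t-r,t]$ and $v\in[t,t+r]$. By (3.5) and Lemma 2.2, any interval $J\subset I$ containing $t$ can be cut at $u$ and then at $v$ without changing the gap at $t$ (a point outside $J$ cuts nothing off). This reduces both $I$ and $I\cap[t-r,t+r]$ to $I\cap[u,v]$, so $U=U^{[r]}$. Thus $\mathbb P(U\ne U^{[r]})\le Ce^{-r}$ by Lemma 3.1, and

$$\|U-U^{[r]}\|_2\le\|U\|_4\,\mathbb P(U\ne U^{[r]})^{1/4}\le Ce^{-r/4}.$$

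Finally, take $r=|t-s|/2$. Then $U^{[r]}$ and $V^{[r]}$ are independent, so

$$\operatorname{cov}(U,V)=\operatorname{cov}(U-U^{[r]},V)+\operatorname{cov}(U^{[r]},V-V^{[r]}).$$

The third bound follows from the first two. $\square$

Taking $\alpha=1$ shows that the integral in (3.4) converges absolutely. By Lemma 3.1,

$$\mathbb E\,\xi_a(t)=m_qa^{-q/3},\qquad\int_{\mathbb R}\operatorname{cov}\big(\xi_a(0),\xi_a(s)\big)\,ds=2k_qa^{-2(q+1)/3}. \tag{3.6}$$

The first of these identities is enough to control the effect of a change of drift.

**LEMMA 3.3.** – *Let $\alpha\le b\le c$. Let $U$ and $V$ be gap variables at $t$ whose intervals both contain $[t-r,t+r]$ and whose drifts both satisfy $b\le-g''/2\le c$ on $[t-r,t+r]$. Then*

$$\mathbb E|U-V|+\mathbb E|U-V|^2\le C\,(c-b+e^{-r/4}).$$

*Proof.* – By Lemma 2.1(ii), both $U^{[r]}$ and $V^{[r]}$ lie between $\xi_c(t)^{[r]}$ and $\xi_b(t)^{[r]}$. Therefore

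$$|U^{[r]}-V^{[r]}|\le\xi_b(t)^{[r]}-\xi_c(t)^{[r]}.$$

Take expectations and remove the four truncations by Lemma 3.2. By (3.6),

$$\mathbb E|U-V|\le m_q(b^{-q/3}-c^{-q/3})+Ce^{-r/4}\le C\,(c-b+e^{-r/4}).$$

Since $|U-V|^2\le|U^2-V^2|$, the same bound with $2q$ in place of $q$ controls the second moment. $\square$

## 4. Asymptotic distribution of the $\mathbb L_q$-distance

### 4.1. Statement of the results

The first theorem is Theorem 5.2 of [4], with equality allowed in the conditions on $p$ and $q$.

**THEOREM 4.1.** – *In the model (1.1), let $f$ be decreasing and twice differentiable, with $f''$ bounded and $\inf|f'|>0$. Assume that $\mathbb E|\varepsilon_1|^p<\infty$ for some $p\ge6$, and let $q\ge1/2+3/(2(p-3))$. Then, as $n\to\infty$,*

$$n^{1/6}\left(n^{2q/3}\int_0^1|\widehat F_n(t)-F_n(t)|^q\,dt-m_q\int_0^1\left|\frac{f'(t)}{2\sigma^4}\right|^{-q/3}dt\right)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_q^2), \tag{4.7}$$

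*where $m_q$ and $k_q$ are given by (3.4) and*

$$\Gamma_q^2=2k_q\sigma^{2q}\int_0^1\left|\frac{f'(t)}{2\sigma}\right|^{-2(q+1)/3}dt. \tag{4.8}$$

The variance displayed in [4] has $f'/2$ where (4.8) has $f'/(2\sigma)$. This is a misprint that does not affect the case $\sigma=1$, in which the proof in [4] is written. Indeed, dividing the data by $\sigma$ replaces $(f,\sigma)$ with $(f/\sigma,1)$ and divides the left side of (4.7) by $\sigma^q$. So the case $\sigma=1$ implies the general case, with the variance (4.8). This value agrees with [8, Theorem 4].

The restriction on $q$ can be removed.

**THEOREM 4.2.** – *In the model (1.1), let $f$ be as in Theorem 4.1 and assume $\mathbb E\varepsilon_1^6<\infty$. Then (4.7) holds for every $q>0$.*

### 4.2. Proofs

By the scaling just described, we may assume $\sigma=1$. Put $N=n^{1/3}$, $a(x)=|f'(x)|/2$ and $\alpha=\min a$. The function $a$ is Lipschitz and $\alpha>0$. From now on, $C$ may also depend on $f$. For $t\in[0,N]$, define

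$$Y(t)=W(t)+N^2\int_0^{t/N}f(x)\,dx,\qquad\Delta(t)=D_{[0,N]}Y(t),\qquad U(t)=\Delta(t)^q.$$

The drift of $Y$ has second derivative $-2a(t/N)$, so $U(t)$ is a gap variable at $t$. We first prove the Brownian version of the theorems.

**LEMMA 4.1.** – *Let $q>0$ and $T=\int_0^NU(t)\,dt$. Then, as $N\to\infty$,*

$$N^{-1/2}\left(T-Nm_q\int_0^1a(x)^{-q/3}dx\right)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_q^2).$$

*Proof.* – Let $r=4\log N$. Apply Lemma 3.3 with $b$ and $c$ the minimum and maximum of $a(\cdot/N)$ on $[t-r,t+r]$. Whenever $t\in[r,N-r]$ and $|Nx-t|\le r$, it gives

$$\mathbb E|U(t)-\xi_{a(x)}(t)|+\mathbb E|U(t)-\xi_{a(x)}(t)|^2\le C\,\frac{\log N}{N}. \tag{4.9}$$

*The mean.* Use (4.9) with $x=t/N$ for $t\in[r,N-r]$, and $\mathbb EU(t)\le C$ elsewhere. By (3.6),

$$\mathbb ET=Nm_q\int_0^1a(x)^{-q/3}dx+O(\log N).$$

It therefore suffices to study $N^{-1/2}(T-\mathbb ET)$.

*The variance.* With $U=0$ outside $[0,N]$,

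$$N^{-1}\operatorname{var}T=\int_0^1\int_{\mathbb R}\operatorname{cov}\big(U(Nx),U(Nx+s)\big)\,ds\,dx.$$

Fix $x\in\,]0,1[$ and $s\in\mathbb R$. For large $N$, (4.9) applies at $t=Nx$ and at $t=Nx+s$. By stationarity, the integrand thus tends to $\operatorname{cov}(\xi_{a(x)}(0),\xi_{a(x)}(s))$. Its absolute value is at most $Ce^{-|s|/8}$ by Lemma 3.2. Dominated convergence and (3.6) yield $N^{-1}\operatorname{var}T\to\Gamma_q^2$.

*Normality.* Divide $[0,N]$ into $K=\lceil N^{3/4}\rceil$ adjacent intervals $I_j$ of length $N/K$, and set

$$V(t)=\big(D_{I_j}Y(t)\big)^q\quad(t\in I_j),\qquad T_j=\int_{I_j}V(t)\,dt,\qquad R=U-V.$$

The $T_j$ are independent, since $T_j$ is a function of the increments of $W$ on $I_j$. Let $d(t)$ be the distance from $t$ to the nearest endpoint of its interval. Lemma 2.1(ii) gives $U(t)^{[d(t)]}\le V(t)\le U(t)$, so $\|R(t)\|_2\le Ce^{-d(t)/4}$ by Lemma 3.2. Moreover, $R(t)$ is a difference of two gap variables at $t$. The Cauchy–Schwarz inequality and the covariance bound of Lemma 3.2 therefore give

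$$|\operatorname{cov}(R(t),R(s))|\le C\min\{e^{-d(t)/4},e^{-|t-s|/8}\}\le Ce^{-d(t)/8}e^{-|t-s|/16}.$$

Integrating in $s$ and then in $t$, we get

$$\operatorname{var}\Big(T-\sum_jT_j\Big)\le CK=o(N).$$

Hence $N^{-1/2}(T-\mathbb ET)$ differs from $N^{-1/2}\sum_j(T_j-\mathbb ET_j)$ by a term that tends to zero in $\mathbb L_2$. In particular, the variance of the latter sum tends to $\Gamma_q^2$. By Minkowski's inequality $\|T_j\|_4\le CN/K$, so

$$N^{-2}\sum_j\mathbb E|T_j-\mathbb ET_j|^4\le CN^2K^{-3}\le CN^{-1/4}.$$

Lyapunov's theorem, or Chebyshev's inequality if $\Gamma_q=0$, completes the proof. $\square$

*Proof of Theorem 4.1.* – We use the following theorem of Komlós, Major and Tusnády [6]. An i.i.d. sequence $(\varepsilon_i)$ with mean zero, variance one and a finite moment of order $p>3$ can be constructed together with a standard Brownian motion $B$ so that $\sum_{i\le k}\varepsilon_i-B(k)=o(k^{1/p})$ almost surely.

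Extend $B$ to a two-sided Brownian motion and take $W(t)=B(N^2t)/N$. The largest oscillation of $B$ over the intervals $[k,k+1]$, $0\le k<n$, is $O_{\mathbb P}(\sqrt{\log n})$. Also, $|\sum_{i\le nx}f(i/n)-n\int_0^xf|\le C$ for all $x\in[0,1]$. Since $N^2F_n(t/N)=N^{-1}\sum_{i\le N^2t}y_i$, it follows that

$$\sup_{t\in[0,N]}|N^2F_n(t/N)-Y(t)|=o_{\mathbb P}(N^{3/p-1}).$$

Put $A(t)=N^2(\widehat F_n-F_n)(t/N)$. By Lemma 2.1(i),

$$\delta:=\sup_{[0,N]}|A-\Delta|=o_{\mathbb P}(N^{3/p-1}). \tag{4.10}$$

The left side of (4.7) is the variable in Lemma 4.1 with $\int_0^NA^q$ in place of $T$. So it suffices to show that

$$\int_0^N|A(t)^q-\Delta(t)^q|\,dt=o_{\mathbb P}(N^{1/2}). \tag{4.11}$$

Let $\theta=\min(q,1)$. The conditions on $p$ and $q$ give $\theta(1-3/p)\ge1/2$, so $\delta^\theta=o_{\mathbb P}(N^{-1/2})$. On the event $\{\delta\le1\}$,

$$|A^q-\Delta^q|\le(1+q)\,\delta^\theta(1+\Delta)^q,$$

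by subadditivity of $x\mapsto x^q$ if $q\le1$ and by the mean value theorem if $q>1$. Lemma 3.2 gives $\mathbb E\int_0^N(1+\Delta)^q\le CN$, and (4.11) follows. $\square$

*Proof of Theorem 4.2.* – Take $p=6$. Theorem 4.1 covers $q\ge1$, so we need only prove (4.11) for $0<q<1$. Let $t\in[1,N-1]$ and $\mu=\sqrt2\max a$. Using in (2.3) the chords with endpoints $t\pm s$, $0\le s\le1$, and the bound $s^2\le s$, we obtain

$$\sqrt2\,\Delta(t)\ge\max_{0\le s\le1}\{B_t(s)-\mu s\},$$

where $B_t(s)=(W(t+s)+W(t-s)-2W(t))/\sqrt2$ is a standard Brownian motion. By the classical formula for Brownian motion with linear drift, this maximum has distribution function $\Phi(\mu+x)-e^{-2\mu x}\Phi(\mu-x)$, $x\ge0$, where $\Phi$ is the standard normal distribution function. This is at most $Cx$. Hence $\Delta(t)>0$ almost surely and $\mathbb E\Delta(t)^{q-1}\le C$.

Since $|z^q-1|\le|z-1|$ for $z\ge0$, we have $|A^q-\Delta^q|\le\delta\Delta^{q-1}$ wherever $\Delta>0$. On $[0,1]$ and $[N-1,N]$ we use $|A^q-\Delta^q|\le\delta^q$ instead. The integral in (4.11) is thus at most

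$$2\delta^q+\delta\int_1^{N-1}\Delta(t)^{q-1}dt=2\delta^q+\delta\,O_{\mathbb P}(N),$$

which is $o_{\mathbb P}(N^{1/2})$ by (4.10). $\square$

## REFERENCES

[1] N. Akakpo, F. Balabdaoui, C. Durot, Testing monotonicity via local least concave majorants, *Bernoulli* 20 (2014) 514–544.

[2] C. Durot, A Kolmogorov-type test for monotonicity of regression, *Statist. Probab. Lett.* 63 (2003) 425–433.

[3] C. Durot, H.P. Lopuhaä, A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation, *Electron. J. Stat.* 8 (2014) 2479–2513.

[4] C. Durot, A.-S. Tocquet, On the distance between the empirical process and its concave majorant in a monotone regression framework, *Ann. Inst. H. Poincaré Probab. Statist.* 39 (2003) 217–240.

[5] J. Kiefer, J. Wolfowitz, Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrsch. Verw. Gebiete* 34 (1976) 73–85.

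[6] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. II, *Z. Wahrsch. Verw. Gebiete* 34 (1976) 33–58.

[7] V.N. Kulikov, H.P. Lopuhaä, Distribution of global measures of deviation between the empirical distribution function and its concave majorant, *J. Theoret. Probab.* 21 (2008) 356–377.

[8] H.P. Lopuhaä, E. Musta, The distance between a naive cumulative estimator and its least concave majorant, *Statist. Probab. Lett.* 139 (2018) 119–128. Numbering as in arXiv:1706.05173.

[9] B.L.S. Prakasa Rao, Estimation of a unimodal density, *Sankhyā Ser. A* 31 (1969) 23–36.

[10] R.T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.

[11] Y. Wang, The limit distribution of the concave majorant of an empirical distribution function, *Statist. Probab. Lett.* 20 (1994) 81–84.
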